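\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{exm}[prop]{Example}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vm}{v_{\max}}
\newcommand{\dm}{d_{\max}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\scap}{Cap}

\begin{document}

\title[Input Thresholds for Decentralized Abstractions]{Input Thresholds for Decentralized Abstractions that Predict Inter-Sample Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

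\begin{abstract}
The aim of this report is to determine when a decentralized abstraction of a multi-agent system can predict the cells that an agent visits between two sampling instants. The agents are single integrators with Lipschitz coupling terms bounded by $M$ and free inputs bounded by $\vm<M$. Well posed abstractions are known to exist for every $\vm>0$. We show that prediction requires a definite ratio $\vm/M$ when the coupling can push an agent with full strength in every direction. For the saturated consensus protocol on any graph with an edge, we find the exact thresholds in the plane, over all time steps and all piecewise smooth cell decompositions. The threshold is $1/2$ if a transition has to determine the sequence of visited cells, and $1/\sqrt2$ if it has to stay in its initial and final cell. For the second requirement and convex cells, the threshold is $\sqrt{2/3}$ in three dimensions and tends to $1$ with the dimension. The sufficient conditions hold for every bounded Lipschitz coupling.
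\end{abstract}

\maketitle

\section{Introduction}

Planning for teams of robots under temporal logic specifications is usually carried out on a discrete model, whose states are the cells of a decomposition of the workspace and whose transitions are executed by feedback controllers. When the model is obtained by sampling time, a transition records where a robot is at two successive sampling instants. Many tasks also concern what happens in between. A robot may for example be told to keep out of a welding area, or to pass an inspection zone before it enters a storage room. In order to read such properties from a discrete plan, one would like to know which cells are crossed during each transition, and in which order.

Boskos and Dimarogonas \cite{BD15} introduced decentralized abstractions for agents that are driven by a coupling term of magnitude at most $M$ and by a weaker free input of magnitude at most $\vm<M$. They proved that for every $\vm>0$ the cells and the time step can be chosen so that the abstraction is well posed, meaning that each agent always has an outgoing transition. Their construction was extended to invariant domains and multiple transitions in \cite{BD15b}, to larger neighborhoods in the graph in \cite{BD16}, and to finite horizons in \cite{BD20}. In these works a transition prescribes the cell that is occupied at the end of the time step. Nikou, Heshmati-alamdari, Verginis and Dimarogonas \cite[Specification (S2)]{NHVD17} ask in addition that the agent remain in the union of its initial and final cell. They also assume $\vm<M$, fix a hexagonal partition, and search for the controllers by solving optimal control problems.

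Another line of work deals with a given polytope and provides conditions under which all trajectories can be made to leave it through a prescribed facet \cite{HS04}, \cite{BH06}. It leads to abstractions without a sampling time \cite{KB08}. For sampled abstractions, the motion between samples has been accounted for through robustness margins \cite{LO16}, or through a time step so short that at most one region boundary is crossed per step \cite{PE25}. We are not aware of an earlier lower bound on the input strength needed to predict the visited cells when the designer is free to choose both the cells and the time step.

In this report we provide such bounds in the framework of \cite{BD15}. We call a transition \emph{traceable} if all trajectories that execute it pass through the same sequence of cells, and \emph{direct} if they satisfy the requirement of \cite{NHVD17}. For every bounded Lipschitz coupling, a cubic grid in $\R^n$ gives direct transitions when $\vm/M>\sqrt{1-1/n}$, and a triangular grid in the plane gives traceable ones when $\vm/M>1/2$. These constructions are simple, and our main contribution is the converse. It applies to couplings that can push an agent with full strength in every direction, such as the saturated consensus protocol. For these, no piecewise smooth decomposition of the plane improves on the constants $1/2$ and $1/\sqrt2$, even if its cells are curved, nonconvex and of different sizes, while the regular hexagonal grid needs at least $\sqrt3/2$. For direct transitions between convex cells, we prove that cubes are optimal in $\R^3$, and that $\vm/M\ge 1-O(\ln n/n)$ is necessary in $\R^n$. Finally, we show that for every $\vm>0$ an abstraction can predict, from the interior of each cell, the order in which finitely many hyperplanes fixed in advance are crossed. The thresholds therefore arise from asking a decomposition to predict the passage through its own cells.

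\section{Preliminaries and Notation}

Throughout, $n\ge2$. We write $|x|$, $\ip{x}{y}$ and $\angle(x,y)$ for the Euclidean norm, inner product and angle in $\R^n$, and $B(R)$ for the closed ball of radius $R$ about the origin. The closure, interior and boundary of a set $S$ are $\cl(S)$, $\inte(S)$ and $\partial S$. Sums of sets are Minkowski sums.

The normal cone of an $n$-dimensional convex polytope $S$ at $x\in S$ is
\[
K_S(x):=\{\mu\in\R^n:\ip{\mu}{y-x}\le0\ \text{for all }y\in S\}.
\]
It is a pointed cone, generated by the outer unit normals of the facets that contain $x$. Each face of a normal cone is again a normal cone of $S$. The normal cones at the vertices are $n$-dimensional, have disjoint interiors and cover $\R^n$ (see \cite[Lecture 7]{Z95}). A vertex is \emph{simple} if it lies on exactly $n$ facets. A \emph{zonotope} is a sum of finitely many segments, for instance a box.

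As in \cite{BD15b} we work with closed cells, and we also require local finiteness.

\begin{dfn}\label{dfn:cells}
A \textbf{cell decomposition} of $\R^n$ is a locally finite cover $\cS=\{S_l\}_{l\in\I}$ by nonempty connected sets with $S_l=\cl(\inte(S_l))$, whose interiors are pairwise disjoint and whose diameters have a finite supremum $\dm$.

\noindent\textbf{(a)} It is \textbf{convex} if all cells are convex. They are then polytopes \cite[Section 10.1]{SW08}.

\noindent\textbf{(b)} For $n=2$, it is \textbf{piecewise smooth} if every point $p$ of $\Sigma:=\bigcup_l\partial S_l$ is the center of an open disc $U$ in which $\Sigma$ consists of finitely many embedded arcs from $p$ to $\partial U$. These arcs meet only at $p$ and are regular $C^1$ curves up to and including $p$. They may be tangent to each other at $p$.
\end{dfn}

Note that no cell meets the interior of another cell. In case (b), we call the components of $U\setminus\Sigma$ the \emph{sectors} at $p$. Each sector lies in the interior of one cell, every cell that contains $p$ contains a sector, and the two sides of an arc belong to different cells. The openings of the sectors, measured between the tangents at $p$, add up to $2\pi$. We say that $x$ is an \emph{interface point} of two cells if a neighborhood of $x$ is split by a regular $C^1$ arc through $x$ into two parts, one in the interior of each. Such a point lies in no third cell. All points of $\Sigma$ outside a locally finite set are interface points. Two cells are \emph{adjacent} if they have an interface point.

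We will use the planar case of Lebesgue's covering theorem \cite[Chapter IV]{HW41}: if a square is covered by finitely many closed sets, none of which meets two opposite sides, then some point belongs to three of these sets.

\section{Traceable and Direct Abstractions for Multi-Agent Systems}

We consider $N$ agents with dynamics
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\bar x_i)+v_i,\qquad x_i\in\R^n,\quad i=1,\dots,N,
\end{equation}
where $\bar x_i:=(x_j)_{j\in\cN_i}$ collects the states of the neighbors $\cN_i\subset\{1,\dots,N\}\setminus\{i\}$ of agent $i$. The standing assumptions are those of \cite{BD15}, namely
\[
|f_i|\le M,\qquad |v_i|\le\vm,\qquad 0<\vm<M,
\]
and each $f_i$ is globally Lipschitz, with constant $L_1>0$ in $\bar x_i$ and $L_2>0$ in $x_i$. For a cell decomposition $\cS$ and a time step $\delta t>0$, which together form a space-time discretization $\cS-\delta t$, we set
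\[
\Rm:=\delta t(M+\vm),\qquad \bar L:=L_2+L_1\max_i\sqrt{|\cN_i|}.
\]

A cell configuration $\tilde l_i=(l_i,(l_j)_{j\in\cN_i})$ of agent $i$ lists a cell for the agent and for each of its neighbors. We associate to it the set
\[
X(\tilde l_i):=(S_{l_i}+B(\Rm))\times\prod_{j\in\cN_i}(S_{l_j}+B(\Rm)).
\]
A \emph{reference point} of $\tilde l_i$ is any point $x_G=(x_{i,G},\bar x_{i,G})$ of $S_{l_i}\times\prod_{j\in\cN_i}S_{l_j}$. The Lipschitz conditions give
\begin{equation}\label{oscillation}
|f_i(x_i,\bar x_i)-f_i(x_G)|\le\bar L(\dm+\Rm)\qquad\text{on }X(\tilde l_i).
\end{equation}

We next recall the admissible controllers from \cite{BD15}. A feedback law $v_i=k(t,x_i,\bar x_i;x_{i0})$, parameterized by the initial state $x_{i0}$, has \textbf{Property (P)} for $\tilde l_i$ if two conditions hold. First, there is $T>\delta t$ such that $k(\cdot\,;x_{i0})$ is locally Lipschitz on $[0,T)\times\R^{(|\cN_i|+1)n}$ for each $x_{i0}$. Second, $|k|\le\vm$ on $[0,\delta t]\times X(\tilde l_i)\times S_{l_i}$.

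Suppose that every agent is assigned a cell, starts in it, and applies a law with Property (P) for its resulting configuration. By \cite[Proposition 3.5]{BD15}, the closed loop solution is defined on $[0,\delta t]$ and
\begin{equation}\label{consistency}
(x_i(t),\bar x_i(t))\in X(\tilde l_i),\qquad |v_i(t)|\le\vm,\qquad t\in[0,\delta t],\quad i=1,\dots,N.
\end{equation}
Given $i$, $\tilde l_i$ and the law $k$ of agent $i$, we call every curve $x_i:[0,\delta t]\to\R^n$ obtained in this way a \emph{realization} of $k$. The initial states, the cells not listed in $\tilde l_i$, and the laws of the other agents range over all admissible choices.

An \emph{itinerary} is a finite sequence $(q_0,\dots,q_m)$ in $\I$ whose consecutive entries are distinct. A curve $x:[0,\delta t]\to\R^n$ \emph{follows} it if there are times $0=t_0\le t_1\le\dots\le t_{m+1}=\delta t$ with $x([t_\kappa,t_{\kappa+1}])\subset S_{q_\kappa}$ for $\kappa=0,\dots,m$. Part (a) of the following definition is taken from \cite{BD15}, and part (c) is the requirement of \cite{NHVD17}, except that we allow an agent to stay in its cell.

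\begin{dfn}\label{dfn:transitions}
Consider an agent $i$, a cell configuration $\tilde l_i$ and an index $l_i'\in\I$. The transition $l_i\overset{\tilde l_i}{\longrightarrow}l_i'$ is

\noindent\textbf{(a)} \textbf{well posed}, if there is a law $k$ with Property (P) all of whose realizations satisfy $x_i(\delta t)\in S_{l_i'}$;

\noindent\textbf{(b)} \textbf{traceable}, if this law can be chosen so that all its realizations follow one and the same itinerary, with $q_0=l_i$ and $q_m=l_i'$;

\noindent\textbf{(c)} \textbf{direct}, if the law in (a) can be chosen so that all its realizations remain in $S_{l_i}\cup S_{l_i'}$.

\noindent The discretization $\cS-\delta t$ is well posed, traceable or direct if every agent has a transition of the respective kind for each of its cell configurations.
\end{dfn}

In (b) the itinerary may have any length, and the times $t_\kappa$ may depend on the realization. In both (b) and (c) a realization may slide along cell boundaries and pass through vertices. This freedom makes the necessary conditions below stronger. Our constructions do not need it for initial states in the interior of a cell.

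A necessary condition in terms of $M$ can only hold if the bound $M$ reflects the actual strength of the coupling. We express this by the following \textbf{drift assumption} on the system and the discretization, in which $\varepsilon\ge0$.

\smallskip
\noindent\textbf{DA($\varepsilon$).} There is an agent $i$ such that, for every $l\in\I$ and every unit vector $u$, some cell configuration $\tilde l_i$ with $l_i=l$ satisfies $|f_i-Mu|\le\varepsilon$ on $X(\tilde l_i)$.

\begin{exm}\label{exm:drift}
\textbf{(a)} The saturated consensus protocol on a graph with at least one edge is given by
\begin{equation}\label{consensus}
f_i(x_i,\bar x_i)=\sum_{j\in\cN_i}\frac{x_j-x_i}{\max\{1,|x_j-x_i|\}},\qquad M=\max_i|\cN_i|.
\end{equation}
It satisfies DA($\varepsilon$) for every $\varepsilon>0$ and every discretization. Indeed, take an agent with $M$ neighbors and assign to all of them a cell that contains $\rho u$. As $\rho\to\infty$ we have $x_j-x_i=\rho u+O(1)$, and hence $f_i\to Mu$, uniformly on $X(\tilde l_i)$.

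\noindent\textbf{(b)} Suppose that for some agent $i$ and every $x_i$, the map $f_i(x_i,\cdot)$ takes all values of norm $M$. Then by \eqref{oscillation}, DA($\varepsilon$) holds with $\varepsilon=\bar L(\dm+\Rm)$, which is small for fine discretizations.
\end{exm}

\section{Admissible Space-Time Discretizations}

We begin with the sufficient conditions, for which no drift assumption is needed. The controllers of \cite{BD15} contract the initial cell to a point. Here we translate it rigidly onto another cell, with a velocity taken from a finite set. In the plane, the two sets of velocities correspond to the classical coverings of a disc by four and by seven equal discs.

\begin{prop}\label{prop:sufficient}
Consider system \eqref{system}, a constant $\lambda_0<\vm/M$ and a time step
\begin{equation}\label{step}
0<\delta t\le\frac{\vm-\lambda_0M}{3M\bar L}.
\end{equation}
\textbf{(a)} If $\lambda_0=\sqrt{1-1/n}$ and $\cS$ is the grid of cubes with side $M\delta t/\sqrt n$, then $\cS-\delta t$ is direct and traceable.

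\noindent\textbf{(b)} If $n=2$, $\lambda_0=1/2$ and $\cS$ is the grid of equilateral triangles with side $\sqrt3M\delta t/2$, then $\cS-\delta t$ is traceable, with itineraries of at most three cells.
\end{prop}

\begin{proof}
\textbf{STEP 1: Selection of the velocities.}
Let $W$ consist of the vectors $w$ for which $\delta t\,w$ is an edge vector of the grid. There are $2n$ of them in case (a) and six in case (b). In case (b) we also include $w=0$. We claim that every $f\in B(M)$ lies within distance $\lambda_0M$ of $W$. Write $|f|=\rho M$ with $\rho\in[0,1]$.

In case (a), some coordinate of $f$ has modulus at least $\rho M/\sqrt n$. Hence some $w\in W$ satisfies
\[
|f-w|^2\le M^2\Bigl(\rho^2-\frac{2\rho}n+\frac1n\Bigr)\le M^2\Bigl(1-\frac1n\Bigr),
\]
where the last inequality follows from convexity in $\rho$ and $n\ge2$. In case (b), we take $w=0$ if $\rho\le1/2$. Otherwise we take a nonzero $w\in W$ with $\angle(f,w)\le\pi/6$ and obtain
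\[
|f-w|^2\le M^2\Bigl(\rho^2-\frac{3\rho}2+\frac34\Bigr)=M^2\Bigl(\frac14+(\rho-1)\Bigl(\rho-\frac12\Bigr)\Bigr)\le\frac{M^2}4.
\]

\noindent\textbf{STEP 2: Selection of the feedback law and verification of Property (P).}
Given $i$ and $\tilde l_i$, pick a reference point $x_G$ and $w\in W$ with $|f_i(x_G)-w|\le\lambda_0M$. The law $k:=w-f_i(x_i,\bar x_i)$ is Lipschitz. Since $\dm\le M\delta t$ and $\Rm\le2M\delta t$, it follows from \eqref{oscillation} and \eqref{step} that
\[
|k|\le\lambda_0M+3M\bar L\delta t\le\vm\qquad\text{on }X(\tilde l_i).
\]

\noindent\textbf{STEP 3: Determination of the visited cells.}
Every realization has the form $x_i(t)=x_{i0}+tw$. Put $S:=S_{l_i}$ and $e:=\delta t\,w$. If $w=0$, the agent stays in $S$. In case (a), it passes from $S$ to the cube $S+e$ through their common facet. In case (b) with $w\ne0$, label the vertices of $S$ as $p$, $p+e$, $q$, and let $S^*$ be the cell with vertices $p+e$, $q$, $q+e$. The cells $S$, $S^*$, $S+e$ form a trapezoid, and each segment from $x_{i0}\in S$ to $x_{i0}+e$ passes through them in this order (see Figure \ref{fig:strip}).
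\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\draw (0,0)--(4,0)--(3,1.732)--(1,1.732)--cycle;
\draw (1,1.732)--(2,0)--(3,1.732);
\draw[->,thick] (0.95,0.85)--(2.95,0.85);
\fill (0.95,0.85) circle (1.5pt);
\node at (1,0.35) {$S$};
\node at (2,1.35) {$S^*$};
\node at (3,0.35) {$S+e$};
\node[below] at (0,0) {$p$};
\node[below] at (2,0) {$p+e$};
\node[above] at (1,1.732) {$q$};
\end{tikzpicture}
\caption{A traceable transition in the triangular grid.}\label{fig:strip}
\end{figure}

Before turning to the converse, we consider the weaker task of predicting the passage through regions that are fixed in advance and described by finitely many linear inequalities. The next proposition shows that this task has no threshold. We steer the whole cell to one point, as in \cite{BD15}, with a constant velocity law of the type mentioned in \cite[Section 4]{BD15b}.

\begin{prop}\label{prop:regions}
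Consider system \eqref{system}, nonconstant affine functions $h_1,\dots,h_m$ on $\R^n$, and $0<\delta t\le\vm/(6M\bar L)$. Then there is a convex decomposition $\cS$ for which every agent and cell configuration admit a well posed transition, executed by a law with the following property. Along all its realizations that start in $\inte(S_{l_i})$, the vector of the signs of $h_1,\dots,h_m$ runs through the same finite sequence of values.
\end{prop}

\begin{proof}
Start from a grid of cubes with diameter $d:=\vm\delta t/4$. In each cube $Q$ pick a point $z_Q$ at which no $h_a$ vanishes. Let $Z(Q)$ be the finite set of those points $z_{Q'}$ whose distance from $Q$ is at most $M\delta t+d$. We obtain $\cS$ by cutting each cube $Q$ along the zero sets of all nonconstant functions among
\begin{equation}\label{cuts}
h_a,\qquad \frac{h_a}{h_a(z)}-\frac{h_b}{h_b(z)},\qquad 1\le a,b\le m,\quad z\in Z(Q).
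\end{equation}

Consider a configuration $\tilde l_i$ with $S_{l_i}\subset Q$ and a reference point $x_G$. Let $Q'$ be a cube that contains $x_{i,G}+\delta tf_i(x_G)$, so that $z:=z_{Q'}$ belongs to $Z(Q)$. The law
\[
k:=\frac{z-x_{i0}}{\delta t}-f_i(x_i,\bar x_i)
\]
has Property (P), because \eqref{oscillation} gives $|k|\le2d/\delta t+3M\bar L\delta t\le\vm$. Its realizations are $x_i(t)=(1-s)x_{i0}+sz$, where $s=t/\delta t$. They all end at $z$, so the transition to a cell containing $z$ is well posed.

Put $g_a:=h_a/h_a(z)$ and let $x_{i0}\in\inte(S_{l_i})$. Then $g_a(x_{i0})\ne0$ and $g_a(x_i(t))=(1-s)g_a(x_{i0})+s$. Thus $h_a$ vanishes along the realization if and only if $g_a(x_{i0})<0$, in which case it changes sign once, at
\[
s=\frac{|g_a(x_{i0})|}{1+|g_a(x_{i0})|}.
\]
The sign changes and their order, including ties, are therefore determined by the signs of the functions \eqref{cuts} at $x_{i0}$. These signs are constant on $\inte(S_{l_i})$.
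\end{proof}

The cuts \eqref{cuts} create new boundaries, whose crossings are not predicted. One could try to predict these too by refining again. The results of the next section give conditions under which no such procedure can end with a traceable discretization.

\section{Necessary Conditions on the Free Inputs}

Under assumption DA($\varepsilon$) we use the notation
\begin{equation}\label{lambda}
\lambda:=\frac{\vm+\varepsilon}{M}.
\end{equation}
All our lower bounds on $\lambda$ are less than one, so in their proofs we may assume that $\lambda<1$. We then set $\beta:=\arccos\lambda\in(0,\pi/2)$ and, for a unit vector $u$,
\[
\scap(u):=\{\nu\in\R^n:|\nu|=1,\ \ip{\nu}{u}>\lambda\}.
\]
This is the open spherical cap with center $u$ and radius $\beta$. Two unit vectors at an angle less than $2\beta$ lie in a common such cap.

A \emph{$u$-path} is a Lipschitz curve $\gamma:[0,\delta t]\to\R^n$ with $|\dot\gamma-Mu|\le\lambda M$ almost everywhere. Its speed is at most $2M$, and
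\begin{equation}\label{progress}
\ip{\gamma(t')-\gamma(t)}{\nu}\ge M(\ip{u}{\nu}-\lambda)(t'-t)>0,\qquad t<t',\quad\nu\in\scap(u).
\end{equation}
The following proposition is the only place where the dynamics enter the necessary conditions.

\begin{prop}\label{prop:exit}
Assume DA($\varepsilon$) with $\lambda<1$, and let $\cS-\delta t$ be traceable or direct. Then for each cell $S$ and unit vector $u$ one can select a cell $\sigma_u(S)\ne S$ with the following properties.

\noindent\textbf{(E1)} From every $x\in S$ there starts a $u$-path which remains in $S$ up to a time at which it belongs to $\sigma_u(S)$.

\noindent\textbf{(E2)} If $\cS-\delta t$ is direct, then from every $x\in S$ there starts a $u$-path which remains in $S\cup\sigma_u(S)$ on all of $[0,\delta t]$.
\end{prop}

\begin{proof}
Take the agent and the configuration that DA($\varepsilon$) provides for $S$ and $u$. Select a direct transition if the discretization is direct, and a traceable one otherwise, together with its law $k$. Assign arbitrary cells to the agents not listed in the configuration, and let all other agents apply the zero law, which has Property (P). Then a realization of $k$ starts from every $x\in S$, and by \eqref{consistency} and \eqref{lambda} it is a $u$-path.

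By \eqref{progress}, a realization that starts at a maximizer of $\ip{\cdot}{u}$ on $S$ ends outside $S$. Hence the final cell is different from $S$. For a direct transition, let $\sigma_u(S)$ be the final cell. Then (E2) holds, and (E1) follows by considering the first time at which the path belongs to this closed set. For a traceable transition, let $\sigma_u(S)$ be the second cell of the itinerary. Then (E1) holds with the time $t_1$.
\end{proof}

\begin{rem}
The conclusion remains valid if Definition \ref{dfn:transitions} is only imposed on realizations with $x_{i0}\in\inte(S_{l_i})$. The paths from boundary points are then obtained as uniform limits, by the Arzel\`a--Ascoli theorem. Thus the bounds below are not caused by initial states on cell boundaries.
\end{rem}

We first treat the plane, where the cells need not be convex. The bound for direct transitions comes from a single sector at a point where three cells meet. If the sector is wide, an agent that starts in it can be pushed out through both of its sides. If it is narrow, an agent that starts next to it can be pushed across it.

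\begin{prop}\label{prop:plane}
Let $n=2$, let $\cS$ be piecewise smooth, and assume DA($\varepsilon$).

\noindent\textbf{(a)} If $\cS-\delta t$ is traceable, then $\lambda\ge1/2$.

\noindent\textbf{(b)} If $\cS-\delta t$ is direct, then $\lambda\ge1/\sqrt2$.
\end{prop}

\begin{proof}
Let $x$ be an interface point of two cells $S$ and $S'$, and suppose that the unit normal at $x$ which points from $S$ into $S'$ belongs to $\scap(u)$. By \eqref{progress}, a $u$-path that is at $x$ at some time lies in $\inte(S)$ just before and in $\inte(S')$ just after that time, as far as it is defined. In particular, a $u$-path that starts at $x$ leaves $S$ at once, so (E1) gives $x\in\sigma_u(S)$. Since $x$ lies in no third cell, we obtain that
\begin{equation}\label{forced}
\sigma_u(S)=S'\quad\text{whenever an interface normal from $S$ into $S'$ lies in }\scap(u).
\end{equation}
The rest of the proof has four steps. The first establishes (a) and the other three establish (b).

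\smallskip
\noindent\textbf{STEP 1: Proof of part (a).}
Suppose that $\lambda<1/2$, that is, $2\beta>2\pi/3$. Among any three unit vectors in the plane, two form an angle of at most $2\pi/3$ and hence lie in a common cap. By \eqref{forced}, no cell can then be adjacent to three other cells. The adjacency graph is infinite, and it is connected by Fact I in the Appendix. It is therefore a one-sided or two-sided infinite path.

Choose three cells at mutual distances greater than $\dm$. One of them, say $S$, lies between the other two along this path. A closed disc of radius $\dm$ centered at a point of $S$ contains $S$ and misses the other two cells. Applying Fact I to the complement of the disc, we can join these two cells by a chain of adjacent cells that avoids $S$. This is a contradiction.

\smallskip
\noindent\textbf{STEP 2: Selection of a sector.}
By Lebesgue's theorem, applied to a square with side greater than $\dm$, some point $p$ belongs to at least three cells. Label each boundary arc that leaves $p$ by the unordered pair of cells on its two sides. The labels are not all equal, so they change at least twice in one turn around $p$. Hence there are at least two sectors whose two neighboring sectors belong to different cells, and one of them has an opening $\theta\in[0,\pi]$.

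Call this sector $\Omega$. Let $S$ be its cell, let $\Gamma_1$ and $\Gamma_2$ be the arcs that bound it, and let $S^-$ and $S^+$ be the cells across $\Gamma_1$ and $\Gamma_2$, respectively. The three cells $S^-$, $S$, $S^+$ are distinct. We choose coordinates in which $p=0$, the arcs $\Gamma_1$ and $\Gamma_2$ leave the origin at the polar angles $0$ and $\theta$, and $\Omega$ lies counterclockwise from $\Gamma_1$ (see Figure \ref{fig:sector}). As we approach the origin, the normals of $\Gamma_1$ from $S^-$ into $S$ and those of $\Gamma_2$ from $S$ into $S^+$ tend to
\[
\nu_1:=(0,1)\qquad\text{and}\qquad\nu_2:=(-\sin\theta,\cos\theta),
\]
respectively.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\draw (0,0)--(3.2,0) node[right] {$\Gamma_1$};
\draw (0,0)--(55:2.6) node[above right] {$\Gamma_2$};
\draw (0,0)--(205:1.5);
\fill (0,0) circle (1.5pt) node[below] {$0$};
\fill (1.15,0) circle (1.5pt) node[below] {$x$};
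\draw[->,thick] (1.15,0)--(0.3,1.65);
\draw (0.35,0) arc (0:55:0.35);
\node at (27:0.55) {$\theta$};
\node at (2.2,0.9) {$\Omega\subset S$};
\node at (2.2,-0.5) {$S^-$};
\node at (-0.7,0.8) {$S^+$};
\end{tikzpicture}
\caption{A $u$-path from $x\in S^-$ is carried across a narrow sector.}\label{fig:sector}
\end{figure}

\smallskip
\noindent\textbf{STEP 3: Proof that $\theta\le\pi-2\beta$.}
We have $\angle(-\nu_1,\nu_2)=\pi-\theta$. If this were less than $2\beta$, then some cap $\scap(u)$ would contain $-\nu_1$ and $\nu_2$. The cap is open, so \eqref{forced} would give both $\sigma_u(S)=S^-$ and $\sigma_u(S)=S^+$, which is impossible.

\smallskip
\noindent\textbf{STEP 4: Proof that $\theta\ge2\beta$.}
Suppose that $\theta=\angle(\nu_1,\nu_2)<2\beta$ and pick $u$ with $\nu_1,\nu_2\in\scap(u)$. Then $\sigma_u(S^-)=S$ by \eqref{forced}. By \eqref{progress} and the bound on the speed, there is $a>0$ such that all $u$-paths satisfy
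\begin{equation}\label{cone}
\ip{\gamma(t)-\gamma(0)}{\nu_\kappa}\ge a|\gamma(t)-\gamma(0)|,\qquad t\in[0,\delta t],\quad\kappa=1,2.
\end{equation}
Choose $r\in(0,M(1-\lambda)\delta t/2)$ so small that $B(r)$ lies in the disc $U$ of Definition \ref{dfn:cells} and the following hold in $B(r)\setminus\{0\}$:
\begin{enumerate}
\item[(i)] the normals of $\Gamma_1$ and $\Gamma_2$, oriented as in Step 2, belong to $\scap(u)$;
\item[(ii)] $|\ip{y}{\nu_1}|<a|y|$ for $y\in\Gamma_1$;
\item[(iii)] $\ip{y}{\nu_2}\le a|y|/2$ for $y\in\cl(\Omega)$.
\end{enumerate}
For (iii) we use that the polar angle of $y\in\cl(\Omega)$ approaches the interval $[0,\theta]$ as $y\to0$, and that the unit vector with polar angle $\varphi\in[0,\theta]$ has inner product $\sin(\varphi-\theta)\le0$ with $\nu_2$.

Let $x\in\Gamma_1$ with $0<|x|<r$. By (E2) there is a $u$-path $\gamma$ from $x$ that remains in $S^-\cup S$. It enters $\Omega$ at once by (i). It ends outside $B(r)$, since $|\gamma(\delta t)-x|\ge M(1-\lambda)\delta t>2r$. Hence there is a first time $\tau\in(0,\delta t)$ at which $y:=\gamma(\tau)$ lies on the boundary of $\Omega\cap\inte(B(r))$.

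The case $y=0$ is excluded by \eqref{cone} with $\kappa=1$ and by (ii) applied to $x$. The case $y\in\Gamma_1\setminus\{0\}$ is excluded, because the path would lie in $\inte(S^-)$ just before $\tau$. The case $y\in\Gamma_2\setminus\{0\}$ is excluded, because it would lie in $\inte(S^+)$ just after $\tau$. Thus $|y|=r$, and \eqref{cone} together with (iii) gives
\[
a(r-|x|)\le\ip{y-x}{\nu_2}\le\frac{ar}2+|x|.
\]
This is false when $x$ is close enough to the origin, so $\theta\ge2\beta$.

Steps 3 and 4 yield $\beta\le\pi/4$, that is, $\lambda\ge1/\sqrt2$.
\end{proof}

\begin{rem}\label{rem:hexagons}
Step 3 only uses (E1). If exactly three convex cells meet at some point of the plane, it applies to each of the three sectors, one of which has an opening of at least $2\pi/3$. Both traceable and direct discretizations then need $\lambda\ge\sqrt3/2$. This is the case for the regular hexagonal grid.
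\end{rem}

We now turn to convex cells in any dimension, for which (E1) and (E2) become restrictions on the normal cones of a single cell. The first restriction is in the spirit of the necessary conditions for control to a facet in \cite{HS04}. The second one comes from viewing the cell as the destination of a neighboring cell.

\begin{prop}\label{prop:cones}
Under the assumptions of Proposition \ref{prop:exit}, let $\cS$ be convex and let $S$ be any of its cells.

\noindent\textbf{(K1)} For each unit vector $u$, the normal cones of $S$ that meet $\scap(u)$ have a unit vector in common.

\noindent\textbf{(K2)} If $\cS-\delta t$ is direct, $F$ is a facet of $S$ with outer unit normal $\nu$, and $x\in F$, then $\angle(\nu,\mu)\le\pi-2\beta$ for every nonzero $\mu\in K_S(x)$.
\end{prop}

\begin{proof}
For any cell $A$, let $E_u(A):=\{x\in A:K_A(x)\cap\scap(u)\ne\emptyset\}$. By \eqref{progress}, a $u$-path that starts in $E_u(A)$ lies outside $A$ at all positive times. Hence (E1) implies
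\begin{equation}\label{exitset}
E_u(A)\subset A\cap\sigma_u(A).
\end{equation}
The set $S\cap\sigma_u(S)$ is a convex subset of $\partial S$, so it is contained in a facet of $S$. The outer unit normal of that facet belongs to $K_S(x)$ for all $x\in E_u(S)$, which proves (K1).

Suppose that (K2) fails for a unit vector $\mu$. Then $-\nu$ and $\mu$ lie in a common cap $\scap(u)$. The facet $F$ is covered by finitely many cells other than $S$. Those among them that meet $F$ in an $(n-1)$-dimensional set cover a dense subset of $F$, and hence all of $F$. Let $A$ be such a cell with $x\in A$. A hyperplane that separates $A$ from $S$ contains $A\cap F$, so it is the hyperplane of $F$. Thus $-\nu$ is an outer normal of $A$ along $A\cap F$, and $A\cap F\subset E_u(A)$.

A relative interior point of $A\cap F$ is interior to $A\cup S$ and therefore lies in no third cell. It follows from \eqref{exitset} that $\sigma_u(A)=S$. However, $x$ belongs to both $E_u(A)$ and $E_u(S)$, so every $u$-path from $x$ leaves $A\cup S$ at once. This contradicts (E2).
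\end{proof}

In three dimensions these two restrictions give the exact constant.

\begin{prop}\label{prop:space}
Let $n=3$, let $\cS$ be convex, and assume DA($\varepsilon$). If $\cS-\delta t$ is direct, then $\lambda\ge\sqrt{2/3}$.
\end{prop}

\begin{proof}
Suppose that $\lambda^2<2/3$, so that $\cos2\beta<1/3$, and fix a cell $S$. By (K1), the outer unit normals $\nu$, $\nu'$ of two distinct facets form an angle of at least $2\beta$. Together with (K2) this gives
\begin{equation}\label{third}
|\ip{\nu}{\nu'}|<\tfrac13\qquad\text{whenever the two facets intersect}.
\end{equation}

\noindent\textbf{STEP 1: The cell has no triangular facet.}
A triangular facet has an angle $\varphi\le\pi/3$ at one of its vertices. Let $\nu$ be its outer unit normal, and let $\nu'$, $\nu''$ be those of the two other facets that contain the sides of this angle. The three facets are distinct and have a common point. Put $a:=\ip{\nu}{\nu'}$ and $b:=\ip{\nu}{\nu''}$. The projections of $\nu'$ and $\nu''$ onto $\nu^\perp$ are outer normals of the two sides of the triangle, so they form the angle $\pi-\varphi$. Since $|a|,|b|<1/3$, we get
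\[
\ip{\nu'}{\nu''}=ab-\sqrt{(1-a^2)(1-b^2)}\,\cos\varphi<\frac19-\frac89\cdot\frac12=-\frac13,
\]
which contradicts \eqref{third}.

\smallskip
\noindent\textbf{STEP 2: The cell has at most seven simple vertices.}
The normal cone at a simple vertex meets the unit sphere in a spherical triangle. Its three sides come from normal cones of $S$ and have no common point. The inscribed circle touches all three sides, so by (K1) its radius is at least $\beta$. According to Fact II in the Appendix, the area of the triangle is at least
\[
6\arccos\Bigl(\frac{\sqrt3}2\lambda\Bigr)-\pi>6\arccos\frac1{\sqrt2}-\pi=\frac\pi2.
\]
The triangles of different vertices have disjoint interiors and the sphere has area $4\pi$, so there are at most seven of them.

\smallskip
\noindent\textbf{STEP 3: Application of Euler's formula.}
Let $\deg(\cdot)$ denote the number of edges at a vertex or of a facet. Euler's formula is equivalent to
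\[
\sum_{\text{vertices }p}(4-\deg p)+\sum_{\text{facets }F}(4-\deg F)=8.
\]
Only simple vertices and triangular facets give positive terms, and each of them gives $1$. By Steps 1 and 2 the left-hand side is at most $7$, which is a contradiction.
\end{proof}

Our last proposition shows that, as the dimension grows, direct transitions between convex cells require free inputs that are almost as strong as the coupling.

\begin{prop}\label{prop:high}
Let $n\ge2$, let $\cS$ be convex, and assume DA($\varepsilon$).

\noindent\textbf{(a)} If $\cS-\delta t$ is direct, then
\[
\lambda^2\ge1-\frac{3\ln(n+1)}{n-1}.
\]
\textbf{(b)} If $\cS-\delta t$ is traceable or direct and some cell has a simple vertex, then $\lambda^2\ge1-4/n$.

\noindent\textbf{(c)} If $\cS-\delta t$ is traceable or direct and some cell is a zonotope, then $\lambda^2\ge1-1/n$.
\end{prop}

\begin{proof}
The facets of a pointed polyhedral cone have only the origin in common. Hence (K1) implies that
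\begin{equation}\label{allfacets}
\text{no cap $\scap(u)$ meets all facets of a normal cone of dimension at least two}.
\end{equation}

\noindent\textbf{STEP 1: Construction of a short convex combination of normals.}
Let $K$ be the normal cone of a cell at one of its vertices. We claim that for every face $H$ of $K$ with dimension $m\ge1$, some convex combination $y_H$ of the unit generators of the extreme rays of $H$ satisfies
\begin{equation}\label{short}
|y_H|\le\lambda^{m-1}.
\end{equation}
Such combinations are nonzero because $K$ is pointed. For $m=1$ we take the generator itself. For $m\ge2$, assume that $y_{H'}$ has been constructed for all facets $H'$ of $H$, and let $y_H$ be the point of least norm in their convex hull. With $u:=y_H/|y_H|$ we have $\ip{y_{H'}}{u}\ge|y_H|$ for every $H'$. If $|y_H|>\lambda^{m-1}$, then $\ip{y_{H'}}{u}>\lambda|y_{H'}|$ by the induction hypothesis. Thus $\scap(u)$ meets every $H'$, contrary to \eqref{allfacets}. This proves \eqref{short}.

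\smallskip
\noindent\textbf{STEP 2: Proof of part (a).}
By Carath\'eodory's theorem, $y_K$ is a convex combination of at most $n+1$ facet normals in $K$. One of them, say $\nu$, has a weight $c\ge1/(n+1)$, and $y_K=c(\nu+\mu)$ for some $\mu\in K$. By (K2), every nonzero vector of $K$ forms an angle of at least $2\beta$ with $-\nu$. In particular the distance from $-\nu$ to $K$ is at least $\sin\beta$, and
\[
\lambda^{n-1}\ge|y_K|\ge\frac{\sin\beta}{n+1}.
\]
With $s:=\sin^2\beta=1-\lambda^2$ we obtain
\[
e^{-(n-1)s}\ge(1-s)^{n-1}\ge\frac{s}{(n+1)^2}.
\]
If $s>3\ln(n+1)/(n-1)$, the left-hand side is smaller than $(n+1)^{-3}$ and the right-hand side is larger than $(n+1)^{-3}$. This proves (a).

\smallskip
\noindent\textbf{STEP 3: Proof of part (b).}
For any vectors $b_1,\dots,b_n$ of norm at least one, averaging the squared norm over all signs shows that
\begin{equation}\label{signs}
|\pm b_1\pm\dots\pm b_n|\ge\sqrt n\qquad\text{for some choice of signs}.
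\end{equation}
We apply this to the facet normals $\nu_1,\dots,\nu_n$ at a simple vertex. By splitting the sum according to the signs, we find a set $J$ such that $z:=\sum_{\kappa\in J}\nu_\kappa$ has norm at least $\sqrt n/2$. The facet of the normal cone that omits $\nu_\kappa$ contains $z$ or $z-\nu_\kappa$, so it has a point within distance $1$ of $z$. If $\sin\beta>2/\sqrt n$, then $1<|z|\sin\beta$. All these points are then nonzero and form an angle less than $\beta$ with $z$. This contradicts \eqref{allfacets} for $u=z/|z|$.

\smallskip
\noindent\textbf{STEP 4: Proof of part (c).}
Let the cell $S$ be a translate of a sum of segments $[0,z_\kappa]$, numbered so that $z_1,\dots,z_n$ are linearly independent, and put $e_\kappa:=z_\kappa/|z_\kappa|$. The basis dual to $e_1,\dots,e_n$ consists of vectors of norm at least one. Applying \eqref{signs} to it and normalizing, we find a unit vector $u$ with $|\ip{u}{e_\kappa}|\le1/\sqrt n$ for $\kappa=1,\dots,n$. Let $\nu$ be the common unit vector provided by (K1) for this $u$.

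Suppose that $\sin\beta>1/\sqrt n$. Then for each $\kappa\le n$ the cap $\scap(u)$ contains a vector $\mu$ with $\ip{\mu}{z_\kappa}>0$. A maximizer $x$ of $\ip{\mu}{\cdot}$ on $S$ must use the endpoint $z_\kappa$ of the segment $[0,z_\kappa]$, so $x-z_\kappa\in S$. Since $\nu\in K_S(x)$, it follows that $\ip{\nu}{z_\kappa}\ge0$. The cap also contains a vector with $\ip{\mu}{z_\kappa}<0$, which in the same way gives $\ip{\nu}{z_\kappa}\le0$. Thus the unit vector $\nu$ is orthogonal to a basis, which is impossible.
\end{proof}

For the protocol \eqref{consensus}, Example \ref{exm:drift}(a) allows us to let $\varepsilon\to0$ in Propositions \ref{prop:plane}, \ref{prop:space} and \ref{prop:high}, for any fixed discretization. Together with Proposition \ref{prop:sufficient}, this gives the exact thresholds.

\begin{cor}\label{cor:thresholds}
Consider the saturated consensus protocol \eqref{consensus} on any graph with at least one edge, and let $0<\vm<M$. In each row of the following table, a space-time discretization of the indicated kind exists if $\vm/M>\lambda^*$. If $\vm/M<\lambda^*$, then none exists, whatever the time step.
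\begin{center}
\renewcommand{\arraystretch}{1.25}
\upshape
\begin{tabular}{lllll}
\hline
Dimension & Cells & Requirement & $\lambda^*$ & Optimal grid\\
\hline
$n=2$ & piecewise smooth & traceable & $1/2$ & triangles\\
$n=2$ & piecewise smooth & direct & $1/\sqrt2$ & squares\\
$n=3$ & convex & direct & $\sqrt{2/3}$ & cubes\\
$n\ge2$ & zonotopes & either one & $\sqrt{1-1/n}$ & cubes\\
\hline
\end{tabular}
\end{center}
For every $n\ge2$, the infimum $\lambda_n^*$ of the ratios $\vm/M$ that admit a direct discretization with convex cells satisfies
\[
\frac1n\le1-(\lambda_n^*)^2\le\frac{3\ln(n+1)}{n-1}.
\]
\end{cor}

For the systems of Example \ref{exm:drift}(b), the same propositions exclude all discretizations of the indicated kind with $\bar L(\dm+\Rm)<\lambda^*M-\vm$. Below the threshold, this covers all sufficiently fine ones.

\section{Conclusions}

We have shown that, under the drift assumption, a decentralized abstraction with piecewise smooth planar cells can predict the cells visited between samples only if the free inputs reach a fixed fraction of the coupling strength. For saturated consensus we determined this fraction exactly for both notions of prediction in the plane, and for direct transitions between convex cells in three dimensions. Neither smaller cells nor a different time step can compensate for weaker inputs, and the shape of the cells matters.

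We have not decided what happens exactly at the thresholds. For $n\ge4$, a logarithmic factor separates our bounds for direct transitions between general convex cells, and we do not know whether cubes remain optimal. For $n\ge3$, the thresholds for nonconvex cells and the traceable threshold for general convex cells also remain open.

\section{Appendix}

\noindent\textbf{Fact I.} Let $\cS$ be a piecewise smooth decomposition of $\R^2$ and let $O$ be a connected open set. Then any two cells that meet $O$ are joined by a finite chain of adjacent cells, all of which meet $O$.

\begin{proof}
Let $V$ be the locally finite set of points of $\Sigma$ that are not interface points. The set $O\setminus V$ is connected, and every cell that meets $O$ also meets $O\setminus V$. Group these cells into classes, two cells being in the same class if they are joined by a chain as in the statement. By local finiteness, any union of cells is closed. Cells from different classes have no common point in $O\setminus V$, since such a point would be an interface point of the two. If there were more than one class, the union of one class and the union of all the others would disconnect $O\setminus V$.
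\end{proof}

\noindent\textbf{Fact II.} A convex triangle on the unit sphere of $\R^3$ whose inscribed circle has spherical radius $r\in(0,\pi/2)$ has area at least $6\arccos\bigl(\frac{\sqrt3}2\cos r\bigr)-\pi$.

\begin{proof}
This is the classical fact that the equilateral triangle has the least area among those circumscribed about a circle. Joining the center of the circle to the vertices and to the points of tangency splits the triangle into three pairs of congruent right triangles. Let $\alpha_\kappa$ be the angle of the triangle at its $\kappa$-th vertex, and let $\varphi_\kappa$ be the angle at the center in each of the two right triangles with that vertex. Then $\varphi_1+\varphi_2+\varphi_3=\pi$. Napier's rules give $\alpha_\kappa=2g(\varphi_\kappa)$, where $g(\varphi):=\arccos(c\sin\varphi)$ and $c:=\cos r$. Since
\[
g''(\varphi)=\frac{c(1-c^2)\sin\varphi}{(1-c^2\sin^2\varphi)^{3/2}}\ge0,\qquad\varphi\in[0,\pi],
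\]
the area $\alpha_1+\alpha_2+\alpha_3-\pi$ is at least $6g(\pi/3)-\pi$ by Jensen's inequality.
\end{proof}

\end{document}
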